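# False Lock of Integral Control on Compact Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether integral action preserves the almost-global convergence of proportional control on a compact connected Lie group. We consider the first-order PI loop of Zhang, Sarlette and Ling with a bi-invariant metric. The error function is conjugation-invariant, with nondegenerate critical classes and a single local minimum. We prove that almost-global convergence holds for all such error functions exactly when the group is $SU(2)$ or a product of copies of $SO(3)$ and of the circle. On every other group, some such function makes an open set of solutions spin forever along a saddle, whatever the gains. For a natural family of error functions on $SO(n)$, $n\ge4$, we find the exact threshold between the two behaviors. The usual trace function lies on this threshold and is still safe. On $SO(4)$, an arbitrarily small change of that function makes the failure probability tend to one as a random bias is scaled up. We also show that the failure can occur on $SO(3)$ when conjugation invariance is dropped.

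## I. INTRODUCTION

No continuous feedback can make a point of a compact Lie group globally asymptotically stable. Geometric control therefore aims at convergence from almost every initial condition. Proportional control achieves this by descending an error function whose undesired critical points all have a direction of negative curvature. To reject a constant input bias, Zhang, Sarlette and Ling [1] add the integral of the proportional command, transported to the Lie algebra. They prove that the configuration still approaches the critical set, and that the target is the only stable equilibrium. They infer informally that the PI loop behaves globally like the unbiased proportional loop.

There is a gap between these two statements. An error function that prefers no frame, such as the function $\frac12\operatorname{tr}(I-Q)$ used in [1], has whole manifolds of critical points. On such a manifold the integrator receives no input, so the system can keep moving along it. The present paper asks whether this motion can attract an open set of solutions. We call this *false lock*, borrowing a term from phase-locked loops.

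Our main result, Theorem 5, answers the question for conjugation-invariant error functions with nondegenerate critical classes and a single local minimum. Within this class, the compact connected groups that never suffer false lock on an open set are exactly
$$SU(2)\qquad\text{and}\qquad SO(3)^a\times\mathbb T^r,\quad a,r\ge0 .$$
Thus the unit quaternions and the attitude groups of rigid bodies are exceptional. Even $U(2)$, $SO(4)$ and $SU(2)\times SO(3)$ admit false lock. Section V gives sharp conditions for explicit error functions, and shows that false lock can be the typical outcome. The convergence to the critical set and the basin estimate proved in [1] are unaffected.

Earlier almost-global results concern particular groups or second-order plants. On the circle, the PI loop is the classical type 2 phase-locked loop [2]. On $SO(3)$, Mahony, Hamel and Pflimlin [3] give almost-global results for the closely related complementary filter, including the case of the trace function. For second-order plants, almost-global PID results with Morse error functions are due to Maithripala and Berg [4]. On general groups, the first-order results of [5] and the bias observers of [6, 7] give local or regional convergence to the target. On a vector space, the PI loop is an inertial system with Hessian-driven damping [8], a class for which saddle avoidance is studied in [9]. Attracting rotations have also been reported for consensus on spheres over directed graphs [10]. We know of no earlier classification of the kind given here.

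Two known ideas enter our proofs. One is the reduction of an equivariant flow near a relative equilibrium [11]. The other is that indefinite damping can stabilize an oscillator if it is positive on every mode [12, 13].

## II. PRELIMINARIES AND NOTATION

### A. Compact Lie groups and error functions

Let $G$ be a compact connected Lie group with identity $e$. Its Lie algebra $\mathfrak g$ carries an $Ad$-invariant inner product, and $\nabla\phi(g)\in\mathfrak g$ denotes the left-invariant gradient of $\phi$. A *class function* is a smooth function invariant under conjugation. It satisfies $\nabla\phi(\gamma g\gamma^{-1})=Ad_\gamma\nabla\phi(g)$, so that $Ad_g$ fixes $\nabla\phi(g)$.

For $g_0\in G$, let $\mathcal C$ be its conjugacy class and $K$ its centralizer, and put
$$\mathfrak k=\ker(Ad_{g_0}-1),\qquad \mathfrak m=\mathfrak k^\perp,\qquad \mathfrak p=\ker(Ad_{g_0}+1)\subset\mathfrak m .$$
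The normal space to $\mathcal C$ at $g_0$ is $g_0\mathfrak k$. The map $(\gamma,y)\mapsto\gamma g_0e^y\gamma^{-1}$, with $\gamma\in G$ and $y\in\mathfrak k$ small, is a submersion onto a tubular neighborhood of $\mathcal C$, and $|y|$ is the distance to $\mathcal C$.

If $g_0$ is critical for a class function $\phi$, its *normal Hessian* $H$ is the Hessian of $y\mapsto\phi(g_0e^y)$ at $0\in\mathfrak k$. It commutes with the action of $K$. The class is *nondegenerate* if $H$ is invertible.

We call $\phi$ **admissible** if it is a class function, all its critical classes are nondegenerate, and its only local minimum is $\phi(e)=0$. There are then finitely many critical classes, and $H$ has a negative eigenvalue at each of them except $\{e\}$. By standard Morse–Bott theory, unbiased proportional control converges to $e$ from almost every point.

**Example $SO(n)$.** We use $\langle X,Y\rangle=\frac12\operatorname{tr}(X^TY)$. The function $\frac12\operatorname{tr}(I-Q)$ is admissible. Its critical classes are those of $\operatorname{diag}(-I_q,I_{n-q})$ with $q$ even.

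### B. PI control on Lie groups

The controller of [1], with gains $k_p,k_i>0$ and constant bias $\xi_B$, gives
$$g^{-1}\dot g=-k_p\nabla\phi+k_i\xi_i+\xi_B,\qquad \dot\xi_i=-k_p\nabla\phi .$$
With $z=k_i\xi_i+\xi_B$ and $k=k_pk_i$, this becomes
$$g^{-1}\dot g=z-k_p\nabla\phi(g),\qquad \dot z=-k\nabla\phi(g). \tag{1}$$
When the integrator starts from zero, $z(0)$ is the bias.

As shown in [1], $V=k\phi+\frac12|z|^2$ satisfies $\dot V=-kk_p|\nabla\phi|^2$. Hence $z$ is bounded, $\nabla\phi(g(t))$ is square integrable, and $g(t)$ approaches one component of the critical set. If that component is a single point, Barbalat's lemma gives $\dot g\to0$, and so $z\to0$.

We will use the following standard fact.

**(S)** *For a smooth vector field, the points whose solution converges to an equilibrium having an eigenvalue with positive real part form a null set.*

Indeed, each such equilibrium has a neighborhood in which all forward-trapped points lie on a submanifold of positive codimension [14, Thm. III.7]. Countably many of these neighborhoods suffice, and the flow preserves null sets.

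## III. A DEFINITION OF FALSE LOCK IN THE PI CONTEXT

In this section, we describe the motions that compete with the target and write equations adapted to them.

**Definition 1a:** System (1) *converges almost globally* if almost every solution tends to $(e,0)$. A solution is *falsely locked* if $g(t)$ approaches a critical component other than $\{e\}$ while $|g^{-1}\dot g|$ tends to a positive limit. The system *has false lock* if a nonempty open set of initial conditions gives such solutions.

Falsely locked solutions are easy to find. If $g_0$ is critical for a class function and $0\ne v\in\mathfrak p$, then
$$g(t)=g_0e^{tv}=e^{-tv/2}g_0e^{tv/2},\qquad z(t)=v$$
solves (1), because $g(t)$ stays in $\mathcal C$. The issue is whether these steady spins attract. It will be enough to study the following elements.

**Definition 1b:** The element $g_0$ is *tame* if $\mathfrak g$ is an orthogonal sum of ideals $\mathfrak g_1\oplus\mathfrak s_1\oplus\dots\oplus\mathfrak s_l$, with $l\ge0$, such that:

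- $Ad_{g_0}^2=1$ on $\mathfrak g_1$;
- each $\mathfrak s_j$ is isomorphic to $\mathfrak{so}(3)$, and $Ad_{g_0}$ rotates it by an angle in $(0,\pi)$ about a unit axis $n_j$.

In that case $\mathfrak m=\mathfrak p\oplus\mathfrak q_1\oplus\dots\oplus\mathfrak q_l$, where $\mathfrak q_j$ is the plane orthogonal to $n_j$ in $\mathfrak s_j$. Moreover $[\mathfrak m,\mathfrak m]\subset\mathfrak k$.

For small $y\in\mathfrak k$, put $h=g_0e^y$, $Y=\operatorname{ad}_y$ and
$$F(y)=\nabla\phi(h),\qquad S(y)=\tfrac12+(Ad_h^{-1}-1)^{-1}\ \text{ on }\mathfrak m .$$

**Proposition 1:** *Let $g_0$ be tame and $\phi$ a class function. Near $\mathcal C$, the solutions of (1) are given by $g=\gamma h\gamma^{-1}$ and $z=Ad_\gamma(u+m)$, where $y,u\in\mathfrak k$ and $m\in\mathfrak m$ solve*
$$\dot y=\tfrac Y2\coth\!\big(\tfrac Y2\big)u-k_pF(y),\qquad \dot u=[m,S(y)m]-kF(y),\qquad \dot m=[u,S(y)m], \tag{2}$$
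*and $\gamma^{-1}\dot\gamma=\eta:=S(y)m-\frac12(u+m)$.*

*Proof.* The map $Ad_h$ fixes $F$. For small $y$, it has no fixed vector in $\mathfrak m$ and equals $e^Y$ on $\mathfrak k$. Hence $F\in\mathfrak k$ and $YF=0$.

In the new variables, the first equation of (1) reads
$$(Ad_h^{-1}-1)\eta+\frac{1-e^{-Y}}{Y}\,\dot y=u+m-k_pF .$$
Its $\mathfrak m$-component holds by the definition of $S$. Its $\mathfrak k$-component is the first equation of (2).

The second equation of (1) reads $\dot u+\dot m+[Sm,u+m]=-kF$. Its two components are the remaining equations of (2). Every initial condition near $\mathcal C$ has the stated form, so uniqueness of solutions concludes the proof. $\square$

Write $m=v+\sum_jw_j$ with $v\in\mathfrak p$ and $w_j\in\mathfrak q_j$. The map $S$ is skew-symmetric and preserves each of these subspaces. On $\mathfrak p$ it equals $-\frac12\tanh(Y/2)$, and on each plane $\mathfrak q_j$ it is nonzero. Therefore
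$$[v,Sv]=-R_vy+O(|v|^2|y|^3),\qquad [w_j,Sw_j]=\chi_j(y)|w_j|^2n_j,\qquad \chi_j(0)\ne0, \tag{3}$$
where
$$R_v=-\tfrac14\operatorname{ad}_v^2\big|_{\mathfrak k}$$
is symmetric and positive semidefinite.

Now let $g_0$ be critical, so that $F(y)=Hy+O(|y|^2)$. Every point $(y,u,m)=(0,0,v)$ with $v\in\mathfrak p$ is an equilibrium of (2). The Jacobian there is the direct sum of a zero block and
$$L_v=\begin{bmatrix}-k_pH&I\\-(kH+R_v)&0\end{bmatrix},\qquad \det(s-L_v)=\det\!\big(s^2+(k_ps+k)H+R_v\big). \tag{4}$$
This is an oscillator with damping $k_pH$ and stiffness $kH+R_v$. Spinning adds the stiffness $R_v$, which comes from the curvature of the group. It can also mix the negatively damped directions with the positively damped ones.

## IV. CONVERGENCE ON COMPACT LIE GROUPS

In this section, we first show how the matrices $L_v$ govern the nonlinear behavior near a tame class. We then determine the groups on which they can be stable at a saddle.

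### A. Basic results

**Proposition 2:** *Let $g_0$ be tame and let $\mathcal C$ be a nondegenerate critical class of a class function $\phi$.*

*(i) If $L_v$ has an eigenvalue with positive real part for every $v\in\mathfrak p$, then the initial conditions for which $g(t)\to\mathcal C$ form a null set.*

*(ii) If $l\le1$ and $L_{v_0}$ is Hurwitz for some nonzero $v_0\in\mathfrak p$, then (1) has false lock on $\mathcal C$.*

*Proof.* (i) Consider a solution that stays in the tubular neighborhood and approaches $\mathcal C$. We show that the corresponding solution of (2) converges.

We have $y\to0$. Also $y\in L^2$, since $F(y)\in L^2$ and $H$ is invertible. All variables and their first two derivatives are bounded. Barbalat's lemma gives $\dot y\to0$, hence $u\to0$. Applied again, it gives $\dot u\to0$, hence $w_j\to0$ by (3).

Let $y_1,u_1$ be the components of $y,u$ in the ideal $\mathfrak g_1$. For small $y$, equations (2) and (3) give
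$$\tfrac d{dt}\langle y_1,u_1\rangle\ge\tfrac14|u_1|^2-O(|y|^2),$$
so $u_1\in L^2$. Then $\dot v=[u_1,S(y)v]=O(|u_1||y|)$ is integrable, and the solution converges to an equilibrium $(0,0,v_\infty)$.

By (S), the initial conditions $(y,u,m)$ with this property form a null set $Z$. The initial conditions of (1) under consideration thus form a set whose preimage under the submersion $(\gamma,y,u,m)\mapsto(g,z)$ lies in $G\times Z$. That set is therefore null. Every solution approaching $\mathcal C$ belongs to it at some integer time, which proves (i).

(ii) First take $l=1$. Put $x=(y,u)$, $\rho=|w_1|^2$, $L=L_{v_0}$, $\chi=\chi_1(0)$ and $b=(0,\chi n_1)$. On the region where $|x|$, $\rho$ and $|v-v_0|$ are less than a small $\delta$, we have
$$\dot x=Lx+\rho b+O\big(\delta(|x|+\rho)\big),\qquad \dot\rho=-2\chi_1(y)\,\rho\,\langle u,n_1\rangle,\qquad \dot v=O(|x|^2).$$
The formula for $\dot\rho$ uses $\langle w_1,[u,Sw_1]\rangle=-\langle u,[w_1,Sw_1]\rangle$.

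Let $x_*=(y_*,u_*)=-L^{-1}b$. This means $u_*=k_pHy_*$ and $(kH+R_{v_0})y_*=\chi n_1$. Since $R_{v_0}n_1=0$, pairing with $n_1$ gives $\langle u_*,n_1\rangle=\chi/k_i$.

Write $\tilde x=(\tilde y,\tilde u)=x-\rho x_*$, and let $P>0$ solve $PL+L^TP=-I$. The function $W=\tilde x^TP\tilde x+\rho/k_i$ satisfies
$$\dot W=-|\tilde x|^2-2\frac{\chi\rho}{k_i}\langle\tilde u,n_1\rangle-2\Big(\frac{\chi\rho}{k_i}\Big)^2+O\big(\delta(|\tilde x|^2+\rho^2)\big).$$
For small $\delta$, we get $\dot W\le-c_1(|x|^2+\rho^2)$ with $c_1>0$. The total variation of $v$ is then $O(W(0))$ as long as the solution stays in the region.

It follows that solutions starting close enough to $(0,0,v_0)$ never leave the region. They satisfy $x\to0$, $\rho\to0$ and $v\to v_\infty\ne0$. Their images form an open set of solutions of (1) with $g\to\mathcal C$ and $|g^{-1}\dot g|\to|v_\infty|$.

For $l=0$, the same argument applies with $\rho=0$. $\square$

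The next lemma is a version of the modal condition of [12, 13].

**Lemma 3:** *Suppose that $\langle Hx,x\rangle>0$ for every eigenvector $x$ of $R_v$. Then, for any gains, $L_{\tau v}$ is Hurwitz for all large $\tau$.*

*Proof.* Otherwise there are $\tau\to\infty$, numbers $s_\tau$ with $\operatorname{Re}s_\tau\ge0$, and complex unit vectors $x_\tau$ such that
$$\big(s_\tau^2+(k_ps_\tau+k)H+\tau^2R_v\big)x_\tau=0 .$$
Multiplying by $x_\tau^*$ gives a real quadratic equation for $s_\tau$. It shows that $s_\tau=O(\tau)$. It also shows that $x_\tau^*Hx_\tau\le0$, since otherwise all its coefficients would be positive.

Divide the vector equation by $\tau^2$ and pass to a subsequence. Then $x_\tau$ converges to a complex eigenvector $x$ of $R_v$ with $x^*Hx\le0$. Its real and imaginary parts lie in one eigenspace of $R_v$, which contradicts the hypothesis. $\square$

We also need to realize a prescribed saddle without creating a second local minimum.

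**Lemma 4:** *Let $g_0\ne e$ and $\dim\mathfrak k\ge2$. Let $H$ be an invertible symmetric operator on $\mathfrak k$ that commutes with $K$ and has a negative eigenvalue. Then some admissible $\phi$ has $g_0$ as a critical point with normal Hessian $H$.*

*Proof.* The idea is to make $\phi$ strictly superharmonic away from $e$ and $\mathcal C$.

Let $\psi$ be a class function equal to $\frac12\langle Hy,y\rangle$ near $\mathcal C$, and vanishing near a small closed ball $B$ centered at $e$. Choose an auxiliary conjugation-invariant metric whose Laplacian $\Delta$ satisfies $\Delta\psi<0$ on $\mathcal C$. To obtain it, shrink the original metric at $g_0$ on the negative eigenspaces of $H$, transport it along $\mathcal C$, extend it, and average over $G$.

Fix a thin closed tube $N$ around $\mathcal C$, disjoint from $B$, such that $\psi=\frac12\langle Hy,y\rangle$ and $\Delta\psi<0$ on a neighborhood of $N$. Since $\mathcal C$ has codimension at least two, $D=G\setminus(B\cup N)$ is connected. Solve
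$$\Delta\nu=\nu\ \text{ in }D,\qquad \nu=1\ \text{ on }\partial B,\qquad \nu=0\ \text{ on }\partial N .$$
The solution is smooth up to the boundary, and it is invariant by uniqueness. The maximum principle gives $0<\nu<1$ in $D$. Hopf's lemma gives a negative radial derivative on $\partial B$.

Put $U=e^{-2/\nu}$ on $D$ and $U=0$ on $N$. This function is smooth across $\partial N$. Since $t\mapsto e^{-2/t}$ has positive derivative and is convex on $(0,1]$, we have $\Delta U>0$ on $D\cup\partial B$.

Extend $U$ to a class function whose only critical point in $B$ is a nondegenerate maximum at $e$. For this, take any smooth invariant extension; it decreases radially on a thin shell inside $\partial B$. Across that shell, use a monotone radial cutoff to join it to $c_0-\operatorname{dist}(\cdot,e)^2$, with $c_0$ large.

For large $M$, the function $\phi_0=\psi-MU$ satisfies $\Delta\phi_0<0$ on $\overline D$. Indeed, both terms have the right sign near $N$, and the second dominates elsewhere. In $B\cup N$, its critical set is $\{e\}\cup\mathcal C$, and its normal Hessian at $g_0$ is $H$.

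Invariant functions whose critical orbits are all nondegenerate are $C^2$-dense among invariant functions [15, Lemma 4.8]. Take such a $\phi_1$ close to $\phi_0$, and set $\phi=\sigma\phi_0+(1-\sigma)\phi_1$. Here $\sigma$ is a fixed invariant cutoff, supported in the interior of $B\cup N$ and equal to $1$ near $\{e\}\cup\mathcal C$. If $\phi_1$ is close enough, no new critical point appears in $B\cup N$. On $D$ we have $\phi=\phi_1$ and $\Delta\phi<0$, which excludes local minima. So $\phi-\phi(e)$ is admissible. $\square$

### B. Classification of the groups

**Theorem 5:** *Let $G$ be a compact connected Lie group with any bi-invariant metric.*

*(a) If $G$ is isomorphic to $SU(2)$ or to $SO(3)^a\times\mathbb T^r$, then (1) converges almost globally for every admissible $\phi$ and all $k_p,k_i>0$.*

*(b) For every other $G$, there is an admissible $\phi$ such that (1) has false lock for all $k_p,k_i>0$.*

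*Proof of (a).* Every element of these groups is tame. Let $g_0\ne e$ be critical and let $v\in\mathfrak p$. We claim that $H$ commutes with $R_v$.

On $SU(2)$, either $\mathfrak p=0$ or $\dim\mathfrak k=1$, so the claim is clear.

On $SO(3)^a\times\mathbb T^r$, the operator $R_v$ is a combination of the orthogonal projections onto the axes of those components of $g_0$ that are half-turns. Consider one such axis. The half-turn about a perpendicular axis, in the same factor, belongs to $K$. It acts on $\mathfrak k$ as the reflection reversing the first axis. Since $H$ commutes with this reflection, it commutes with the projection, and the claim follows.

There is thus a common eigenvector of $H$ and $R_v$, with eigenvalues $\lambda<0$ and $\mu$. It contributes to (4) the factor $s^2+k_p\lambda s+k\lambda+\mu$, whose roots have positive sum. Proposition 2(i) therefore applies to each of the finitely many undesired classes. All remaining solutions tend to $(e,0)$.

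*Proof of (b).* We will find a tame $g_0$ with $l\le1$, a nonzero $v\in\mathfrak p$, and a nonzero subspace $\mathfrak n\subset\mathfrak k$ such that
$$\mathfrak n\text{ is }K\text{-invariant and contains no eigenvector of }R_v. \tag{5}$$

This suffices. Let $H=-\varepsilon$ on $\mathfrak n$ and $H=1$ on its orthogonal complement in $\mathfrak k$. The unit eigenvectors of $R_v$ form a compact set disjoint from $\mathfrak n$, so Lemma 3 applies for small $\varepsilon>0$. The groups concerned have rank at least two, so $\dim\mathfrak k\ge2$ and Lemma 4 realizes $H$ by an admissible function. This function does not depend on the gains, and Proposition 2(ii) gives false lock.

We normalize roots so that $\operatorname{ad}_X$ acts on the root vector $e_\alpha$ by $i\alpha(X)$. The first two cases use the classical Hermitian and quaternionic involutions [16, 17].

*Case 1: $\mathfrak g$ has a simple ideal $\mathfrak g'$ of rank at least two, not of type $G_2$, $F_4$ or $E_8$.*

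Some simple root $\alpha$ of $\mathfrak g'$ has coefficient one in the highest root. Let $c$ be the element of the Cartan subalgebra of $\mathfrak g'$ on which $\alpha$ equals $1$ and the other simple roots vanish. All roots take values in $\{0,\pm1\}$ on $c$, so $g_0=e^{\pi c}$ satisfies $Ad_{g_0}^2=1$. The line $\mathfrak n=\mathbb Rc$ is the center of $\mathfrak k\cap\mathfrak g'$, hence it is $K$-invariant.

Take $v\ne0$ in the real root plane of $\alpha$. Then $R_vc$ is a nonzero multiple of the coroot $\alpha^\vee$. A neighbor of $\alpha$ in the Dynkin diagram vanishes on $c$ but not on $\alpha^\vee$. So $c$ is not an eigenvector, and (5) holds.

*Case 2: $\mathfrak g$ has a simple ideal $\mathfrak g'$ of type $G_2$, $F_4$ or $E_8$.*

Let $\theta$ be a long root, $g_0=e^{\pi\theta^\vee}$, and $\mathfrak n$ the subalgebra $\mathfrak{su}(2)$ of $\theta$. Every root other than $\pm\theta$ takes a value in $\{0,\pm1\}$ on $\theta^\vee$. Hence $Ad_{g_0}^2=1$ and $\mathfrak n$ is an ideal of $\mathfrak k$.

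The adjoint group of $\mathfrak g'$ is simply connected, and the centralizer of an element of a simply connected compact group is connected [18]. So $K$ preserves $\mathfrak n$. It remains to find $v$ such that $R_vx\notin\mathfrak n$ for all nonzero $x\in\mathfrak n$.

For $G_2$ and $F_4$, choose a short root $\beta$ with $\beta(\theta^\vee)=1$. Then $\theta(\beta^\vee)\ge2$, so $\theta-2\beta$ is a root, and it differs from $\pm\theta$. Take $v\ne0$ in the real root plane of $\beta$. Modulo $\mathfrak n_{\mathbb C}$, the map $\operatorname{ad}_v^2$ sends
$$e_\theta,\quad e_{-\theta},\quad \theta^\vee\qquad\text{to nonzero multiples of}\qquad e_{\theta-2\beta},\quad e_{2\beta-\theta},\quad \beta^\vee .$$
These three vectors are independent modulo $\mathfrak n_{\mathbb C}$, as required.

For $E_8$, let $\theta$ be the first of three consecutive simple roots. They generate a subalgebra $\mathfrak{su}(4)$, on which $g_0$ acts as conjugation by $\operatorname{diag}(-I_2,I_2)$, and $\mathfrak n$ is the upper left block. Take $v=\left[\begin{smallmatrix}0&I_2\\-I_2&0\end{smallmatrix}\right]$. Then $R_v\operatorname{diag}(X,0)=\frac12\operatorname{diag}(X,-X)$, as required.

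*Case 3: all simple ideals of $\mathfrak g$ have rank one.*

The corresponding normal subgroups are copies of $SU(2)$ or $SO(3)$. If all are copies of $SO(3)$, they have trivial center and $G\cong SO(3)^a\times\mathbb T^r$. Hence one of them, $G_1$, is a copy of $SU(2)$, and $G_1\ne G$.

Identify $G_1$ with the unit quaternions. Write $\mathbf i$ for the usual group element and $n$ for the same quaternion seen in the Lie algebra. Choose a small $c\ne0$, either in the center of $\mathfrak g$ or in another simple ideal, and put $g_0=\mathbf i\,e^c$. This element is tame with $l\le1$.

Every $\kappa\in K$ fixes $c$. This is clear if $c$ is central. Otherwise, it holds because a rotation commuting with a rotation of angle in $(0,\pi)$ fixes its oriented axis. Thus $\kappa$ commutes with $e^c$, hence with $\mathbf i$, and so it fixes $n$.

The line $\mathfrak n=\mathbb R(n+c)$ is therefore $K$-invariant. Take $v\ne0$ orthogonal to $n$ in the Lie algebra of $G_1$. Then $R_vn$ is a nonzero multiple of $n$, while $R_vc=0$. So (5) holds. $\square$

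The last case explains why $SU(2)$ is safe alone but not in a product. The elements $\mathbf i$ and $\mathbf i^{-1}$ differ in $SU(2)$ and coincide in $SO(3)$. Only in $SO(3)$ does symmetry forbid the Hessian to couple the spinning factor to the others.

### C. Direct extensions

Two standard arguments show what is needed for false lock.

First, the critical points must be non-isolated. Let $\phi$ be a Morse function with a single local minimum. Then every solution of (1) converges to an equilibrium, and (S) gives almost-global convergence.

Second, the PID loop of [1] for second-order plants is not affected. Let $\phi$ be admissible and $k_i<k_d$. By [1, Prop. 2], every solution approaches a compact manifold of equilibria lying over a critical class. Each eigenvalue $\lambda$ of the full Hessian contributes the factor
$$s^3+k_ds^2+(k_p\lambda+k_ik_d)s+k_ik_p\lambda$$
to the linearization. The only root on the imaginary axis is a simple root $0$ when $\lambda=0$, and there is a positive root when $\lambda<0$. Each undesired manifold is thus normally hyperbolic with an unstable direction. Its stable manifold has positive codimension [19], so this loop converges almost globally on every compact connected group.

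## V. APPLICATION EXAMPLES

The functions constructed in Lemma 4 are not explicit. We now show that false lock also occurs with simple error functions on rotation groups.

### A. Control of a frame in $n$ dimensions

Let $f$ be smooth, even and $2\pi$-periodic, with $f(0)=0$, $f'>0$ on $(0,\pi)$, and
$$a=f''(0)>0,\qquad b=-f''(\pi)>0 .$$
For $Q\in SO(n)$ with eigenvalues $e^{i\theta_1},\dots,e^{i\theta_n}$, put $\phi_f(Q)=\frac12\sum_jf(\theta_j)$. Expanding $f$ in a cosine series shows that $\phi_f$ is smooth.

Its critical classes are those of $g_0=\operatorname{diag}(-I_q,I_{n-q})$ with $q$ even. There we have $\mathfrak k=\mathfrak{so}(q)\oplus\mathfrak{so}(n-q)$, and $H$ equals $-b$ on the first summand and $a$ on the second. So $\phi_f$ is admissible.

**Proposition 6:** *Let $n\ge4$ and fix any $k_p,k_i>0$. If $a\le b$, system (1) with $\phi_f$ converges almost globally. If $a>b$, it has false lock on the class of $\operatorname{diag}(-I_2,I_{n-2})$.*

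*Proof.* Let $q\ge2$. If $n-q\le1$, then $H=-bI$, and every $L_v$ is unstable as in Theorem 5(a).

Assume now $n-q\ge2$. Write $v=\left[\begin{smallmatrix}0&B\\-B^T&0\end{smallmatrix}\right]$ and $y=\operatorname{diag}(X,X')$. Then
$$\langle R_vy,y\rangle=\tfrac14\|BX'-XB\|_F^2 .$$
Conjugation by $O(q)\times O(n-q)$ commutes with $H$, so we may take $B$ diagonal, with entries $\sigma_1,\sigma_2,\dots$ The coordinates $X_{12},X'_{12}$ then appear only in the entries $(1,2)$ and $(2,1)$ of $BX'-XB$. They span a plane invariant under both operators, on which
$$H=\begin{bmatrix}-b&0\\0&a\end{bmatrix},\qquad R_v=\begin{bmatrix}d&-d'\\-d'&d\end{bmatrix},\qquad d=\frac{\sigma_1^2+\sigma_2^2}4,\quad d'=\frac{\sigma_1\sigma_2}2 .$$
This plane contributes to (4) the factor
$$\big(s^2+d-b(k_ps+k)\big)\big(s^2+d+a(k_ps+k)\big)-d'^2 ,$$
whose roots sum to $k_p(b-a)$.

If $a<b$, some root has positive real part. Suppose that $a=b$ and that no root has positive real part. Then all roots lie on the imaginary axis, so this real quartic is even. But its coefficient of $s$ is $-2a^2k_pk\ne0$. Hence Proposition 2(i) applies to all undesired classes when $a\le b$.

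If $a>b$, take $q=2$ and $\sigma_1\sigma_2\ne0$. The eigenvectors of $R_v$ in the above plane are the multiples of $(1,\pm1)$, on which $\langle Hx,x\rangle=\frac{a-b}2|x|^2$. On the orthogonal complement of the plane, $H=aI$. Lemma 3 and Proposition 2(ii) conclude the proof. $\square$

In particular, consider
$$\phi_\varepsilon(Q)=\tfrac12\operatorname{tr}(I-Q)+\tfrac\varepsilon2\operatorname{tr}(I-Q^2),\qquad|\varepsilon|<\tfrac14 .$$
Here $a=1+4\varepsilon$ and $b=1-4\varepsilon$. For $n\ge4$, the PI loop converges almost globally if and only if $\varepsilon\le0$. The usual trace function is thus safe on every $SO(n)$, but for $n\ge4$ it has no margin.

On $SO(4)$, crossing this threshold changes the typical outcome.

**Proposition 7:** *Consider $\phi_\varepsilon$ on $SO(4)$ with $0<\varepsilon<\frac14$, and fix any $k_p,k_i>0$. For almost every $(Q_0,\beta)\in SO(4)\times\mathfrak{so}(4)$ there is $\tau_0$ with the following property. For every $\tau\ge\tau_0$, the solution with $Q(0)=Q_0$, $\xi_i(0)=0$ and bias $\xi_B=\tau\beta$ is falsely locked.*

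*Proof.* Lift the system to pairs of unit quaternions, acting on $\mathbb R^4$ by $x\mapsto q_1x\bar q_2$. Write $q_j=x_j+\mathbf q_j$ for the real and vector parts. Since $\operatorname{tr}Q=4x_1x_2$,
$$\phi_\varepsilon=2+2\varepsilon-2x_1x_2-2\varepsilon(2x_1^2-1)(2x_2^2-1).$$
Put $\phi_j=\partial\phi_\varepsilon/\partial x_j$. After absorbing a common constant into $k_p$ and $k$, system (1) reads
$$\dot q_j=q_j(z_j+k_p\phi_j\mathbf q_j),\qquad\dot z_j=k\phi_j\mathbf q_j .$$
We assume that $|\beta_1|\ne|\beta_2|$ and $\mathbf q_j(0)\times\beta_j\ne0$ for $j=1,2$. This excludes a null set.

Define
$$\omega_j=|z_j|,\qquad r_j=\mathbf q_j\cdot z_j/\omega_j,\qquad \zeta_j=x_j+ir_j,\qquad A_j=|\zeta_j|^2\le1,\qquad |\zeta|^2=A_1+A_2 .$$
Direct differentiation gives
$$\dot x_j=-\omega_jr_j-k_p\phi_j(1-x_j^2),\qquad \dot r_j=\omega_jx_j+k_p\phi_jx_jr_j+\frac{k\phi_j}{\omega_j}(1-A_j),\qquad\dot\omega_j=k\phi_jr_j .$$
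Consequently $W=-\sum_j\log(1-A_j)$ satisfies
$$\dot W=-2k_p\sum_jx_j\phi_j+2k\sum_j\frac{r_j\phi_j}{\omega_j}.$$
By our assumption, $W(0)$ is finite. It does not depend on $\tau$.

Consider the maximal time interval on which $W\le W(0)+1$ and $|\omega_j-\tau|\beta_j||\le\sqrt\tau$. All constants below are independent of large $\tau$. Since $\phi_j=O(|\zeta|)$, we have
$$\dot\zeta_j=i\omega_j\zeta_j+O(|\zeta|),\qquad\dot\omega_j=O(|\zeta|^2).$$

Expand
$$\sum_jx_j\phi_j=-4x_1x_2+8\varepsilon(x_1^2+x_2^2)-32\varepsilon x_1^2x_2^2$$
in monomials of $\zeta_j,\bar\zeta_j$. Its non-oscillating part is
$$4\varepsilon\big(A_1(1-A_2)+A_2(1-A_1)\big)\ge4\varepsilon e^{-W}|\zeta|^2 .$$
Every other monomial $M$ has degree at least two. Up to sign, its frequency $\Omega$ is one of $2\omega_1$, $2\omega_2$, $\omega_1\pm\omega_2$, $2(\omega_1\pm\omega_2)$. Hence $1/\Omega=O(1/\tau)$ and
$$\frac d{dt}\frac M{i\Omega}=M+O(|\zeta|^2/\tau).$$

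Adding the appropriate multiples of these terms to $W$ gives a real function $\tilde W=W+O(|\zeta|^2/\tau)$ with
$$\tfrac d{dt}\tilde W\le-\big(8k_p\varepsilon e^{-W}-O(1/\tau)\big)|\zeta|^2\le-c_2|\zeta|^2,\qquad c_2>0 .$$
It follows that $W\le W(0)+O(1/\tau)$ and $\int|\zeta|^2dt=O(1)$. In turn, $\omega_j=\tau|\beta_j|+O(1)$. For large $\tau$, the interval is therefore $[0,\infty)$.

Barbalat's lemma now gives $\zeta\to0$, and the $\omega_j$ converge to positive limits. Finally, $x_1=x_2=0$ describes the class of $\operatorname{diag}(-1,-1,1,1)$. $\square$

Draw $(Q_0,\beta)$ from any absolutely continuous distribution, even one with $Q_0$ concentrated near the target. For $-\frac14<\varepsilon\le0$, the probability of reaching the target is one for every $\tau>0$. For $0<\varepsilon<\frac14$, it tends to zero as $\tau\to\infty$.

### B. Attitude control of a satellite

We finally show that Theorem 5(a) needs conjugation invariance. On $SO(3)$, take the modified trace function [20]
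$$\phi(Q)=\tfrac12\operatorname{tr}\big(\operatorname{diag}(1,1,-c)(I-Q)\big)=(1-c)(q_1^2+q_2^2)+2q_3^2,\qquad0<c<1,$$
where $(q_1,q_2,q_3)$ is now the vector part of the attitude quaternion. It weighs roll and pitch errors equally, and yaw errors more than twice as much. The repeated weight places it outside the usual Morse setting.

Its critical set consists of the minimum $I$, a nondegenerate maximum, and the circle of half-turns about horizontal axes. This circle is a nondegenerate saddle, so unbiased proportional control converges almost globally.

**Proposition 8:** *For this error function, (1) has false lock if $k_i<\frac12c(1-c^2)k_p$. It converges almost globally if $k_i>\frac12c(1-c^2)k_p$.*

*Proof.* The maximum attracts a null set by (S). Near the circle, write
$$Q=\Gamma h\Gamma^{-1},\qquad h=\operatorname{diag}(1,-1,-1)\,e^{[y]^\wedge},\qquad z=\Gamma(u+2\omega e_3).$$
Here $\Gamma$ is the rotation by an angle $\psi$ about $e_3$, the vectors $y,u$ are horizontal, and $[y]^\wedge$ is the matrix of $y\times\cdot$. We have $\nabla\phi(h)=Hy+O(|y|^2)$ with $H=\frac12\operatorname{diag}(c-1,c+1)$.

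Let $Jy=e_3\times y$, so that $h^{-1}e_3=-e_3-Jy+O(|y|^2)$. Substituting in (1) gives an autonomous system for $(y,u,\omega)$. For bounded $\omega$, and up to terms of second order in $(y,u)$, we find $\dot\psi=-\omega$ and
$$\dot y=u-k_pHy-\omega Jy,\qquad\dot u=\omega Ju-kHy .$$
The remaining equation is $\dot\omega=O(|y|^2)$.

With $\delta=(1-c^2)/4$, the characteristic polynomial of the $(y,u)$ block is
$$(s^2+\omega^2)^2+c(s^2+\omega^2)(k_ps+k)-\delta\big((k_ps+k)^2+k_p^2\omega^2\big)=s^4+a_1s^3+a_2s^2+a_3s+a_4 .$$
Using $c^2+4\delta=1$, its third Hurwitz determinant is
$$a_1a_2a_3-a_3^2-a_1^2a_4=\delta kk_p^2\,(2c\delta k_p^2-k),$$
which does not depend on $\omega$.

If $k<2c\delta k_p^2$, this determinant is positive. All the $a_j$ are positive for large $\omega$, so the polynomial is then Hurwitz. The proof of Proposition 2(ii) applies, with $\rho=0$ and $\omega$ in place of $v$.

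If $k>2c\delta k_p^2$, the determinant is negative. The polynomial is then not a limit of Hurwitz polynomials, so for every $\omega$ it has a root with positive real part. Along a solution approaching the circle, $\omega$ converges because $y\in L^2$, and $u\to0$ by Barbalat's lemma. Fact (S) concludes as in Proposition 2(i). $\square$

In this example the dangerous tuning is a *small* integral gain, which is usually regarded as the cautious choice.

## VI. CONCLUSIONS

We have determined the compact connected Lie groups on which first-order PI control inherits the almost-global convergence of proportional control for every admissible error function. They are $SU(2)$ and the groups $SO(3)^a\times\mathbb T^r$. On all others, the velocity stored in the integrator can stabilize a saddle. Proving that all undesired equilibria are unstable is therefore not enough when critical points come in families; the steady spins must be examined too. On $SO(n)$, $n\ge4$, and for the functions $\phi_f$, this reduces to comparing $f''(0)$ with $-f''(\pi)$. Choosing a Morse error function with a single local minimum avoids the problem, at the price of preferring some frames.

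Several questions remain. We have shown that false lock can be typical only on $SO(4)$, and the size of its basin on other groups is unknown. The saddles built in Cases 1 and 3 of Theorem 5 can move when the error function is perturbed, so the behavior of a generic admissible function, for instance on $SU(n)$, needs further study. The equality case of Proposition 8 is also left open.
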